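# Recovering a Common Sparse Support: A Short Proof by Comparing Two Columns

Claude

*Autonomous unpublished manuscript*

***Abstract*—Duarte, Sarvotham, Baron, Wakin, and Baraniuk showed that a one-step greedy algorithm finds the common support of jointly sparse signals from as little as one measurement per signal. Their theorem assumes independent zero-mean Gaussian measurement matrices and i.i.d. Gaussian coefficients, and lets the number of signals grow while all other dimensions stay fixed. The proofs we know of evaluate the means of the algorithm's test statistics. We give a shorter proof that compares one column inside the support with one column outside it. The interference from the other columns cancels, and the Cauchy–Schwarz inequality settles what is left. No Gaussian moment is computed, and the conclusion holds almost surely.**

## I. INTRODUCTION

Compressed sensing recovers a sparse signal from a small number of linear measurements [1, 2]. When many signals are sparse in the same locations, a decoder can pool their measurements and find those locations from far less data per signal.

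### A. Distributed compressed sensing (DCS)

Duarte et al. [3] made this precise for the *One-Step Greedy Algorithm* (OSGA), which ranks each location by its average squared correlation with the measurements. Their Theorem 1 concerns Gaussian matrices and Gaussian coefficients. It says that any fixed number $M\ge1$ of measurements per signal identifies the support as the number of signals grows.

The original proof, given in full in [4, Theorem 7], computes the mean and variance of the test statistic on and off the support. The variances are not needed, as the two simplest arguments we know of show. Durgin et al. [5, Theorem 1] apply the law of large numbers and compute only the means. Ramesh, Murthy, and Tyagi [6, Lemma 1] compute the means concisely for zero-mean coefficients, and the law of large numbers again finishes the proof. Both arguments expand the statistic over all active columns, remove the cross terms, insert the Gaussian moments of a column norm and of an inner product, and sum the results.

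### B. Comparing two columns

OSGA depends only on the *order* of its statistics, so their means need not be found. We keep the law of large numbers step of [5] and replace the calculation by a comparison. Two columns that play no part in the interference are equally correlated with it, while a column is more strongly correlated with itself than with an independent copy. This removes the expansion over the support and both moment formulas, and the argument is the same for every sparsity level and every $M$.

The ingredients are standard. Splitting one column off from the rest is also used in [7], where the Gaussian law of the remainder is then used to derive tail bounds. Our comparison with an independent copy is the usual symmetrization argument for the positivity of a variance. What we add is their combination into a proof that evaluates neither mean.

Section II fixes the model. Section III proves the theorem and draws two consequences, and Section IV concludes.

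## II. JOINT SPARSITY MODEL

We work in the common sparse supports model (JSM-2) of [3]. Fix integers $1\le K<N$, an orthonormal basis $\Psi$ of $\mathbb R^N$, and a set $\Omega\subset\{1,\dots,N\}$ of size $K$. Sensor $j\in\{1,\dots,J\}$ observes the signal $x_j=\Psi\theta_j$, where $\theta_j$ is supported on $\Omega$, and reports
$$y_j=\Phi_jx_j\in\mathbb R^M .$$
The matrices are known to the decoder and are independent of the coefficients.

In the *Gaussian model*, the entries of all the $\Phi_j$ are i.i.d. $\mathcal N(0,s^2)$ with $s>0$.¹ The coefficients $\theta_j(n)$, $n\in\Omega$, are i.i.d. $\mathcal N(\mu,\sigma^2)$ with $\sigma>0$ and arbitrary $\mu$.

Write $\phi_{j,1},\dots,\phi_{j,N}$ for the columns of $\Phi_j\Psi$, so that
$$y_j=\sum_{k\in\Omega}\theta_j(k)\,\phi_{j,k}.$$
In the Gaussian model, rotation invariance makes these columns i.i.d. $\mathcal N(0,s^2I_M)$.

## III. RECONSTRUCTION

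### A. Recovery of the support via OSGA

OSGA forms the statistics
$$\xi_n=\frac1J\sum_{j=1}^J\langle y_j,\phi_{j,n}\rangle^2,\qquad n=1,\dots,N,\tag{1}$$
and returns the indices of the $K$ largest.

***Theorem 1:*** In the Gaussian model, fix any $M\ge1$. Almost surely, OSGA returns $\Omega$ for all sufficiently large $J$. In particular, its probability of success tends to one as $J\to\infty$.

*Proof:* Fix $n\in\Omega$ and $m\notin\Omega$, and drop the sensor index. Put $u=\phi_n$, $v=\phi_m$, and $t=\theta(n)$, and write
$$y=tu+z,$$
where $z$ is the contribution of the other active columns. The vectors $u,v$ are i.i.d. and independent of $(t,z)$. Also $\mathbb E[tz]=0$, since the columns in $z$ have mean zero and are independent of $\theta$.

Let $w$ be either $u$ or $v$, and square $\langle y,w\rangle=\langle z,w\rangle+t\langle u,w\rangle$. The cross term $2\langle tz,w\rangle\langle u,w\rangle$ has mean zero, because $tz$ is centered and independent of $(u,v)$. Hence
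$$\mathbb E\langle y,w\rangle^2=\mathbb E\langle z,w\rangle^2+\mathbb E[t^2]\;\mathbb E\langle u,w\rangle^2 .\tag{2}$$
The first term on the right is the same for $w=u$ and $w=v$. The second is strictly larger for $w=u$, because
$$\langle u,v\rangle^2\le\|u\|^2\|v\|^2\le\tfrac12\big(\langle u,u\rangle^2+\langle v,v\rangle^2\big),\tag{3}$$
with equality throughout only when $u=\pm v$, an event of probability zero.

By the strong law of large numbers, $\xi_n-\xi_m$ therefore converges almost surely to a positive limit. There are finitely many pairs $(n,m)$, so eventually every statistic on $\Omega$ exceeds every statistic off $\Omega$. ∎

### B. Recovery of the signals

For completeness, we derive the achievability and converse statements of [3, Theorem 2].

***Theorem 2:*** Let the coefficients be as in the Gaussian model.

1) With the matrices of the Gaussian model and $M=K$, OSGA followed by a linear solve at each sensor recovers all $J$ signals with probability tending to one as $J\to\infty$.
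2) Let the matrices be arbitrary, but independent of the coefficients. If $\Phi_j$ has fewer than $K$ rows, then for every $J$, any decoder recovers $x_j$ with probability zero, even if it is told $\Omega$.

*Proof:* Almost surely, all the $K\times K$ Gaussian matrices $[\phi_{j,k}]_{k\in\Omega}$ are invertible. The first statement thus follows from Theorem 1.

For the second, condition on the matrices and choose a unit vector $h$ supported on $\Omega$ with $\Phi_j\Psi h=0$. The Gaussian variable $\langle\theta_j,h\rangle$ is independent of $\theta_j-\langle\theta_j,h\rangle h$ and of the other signals, and these determine all the measurements. Since it has a density, any estimate of it is exact with probability zero. ∎

### C. Other measurement ensembles

The proof of Theorem 1 hardly uses Gaussianity, and it identifies the only way OSGA can fail in a much larger class of models.

***Theorem 3:*** Suppose that the columns $\phi_{j,n}$ are i.i.d. with mean zero and $\mathbb E\|\phi_{j,n}\|^4<\infty$. Suppose that the vectors $\theta_j$ are i.i.d., independent of the columns, and supported on $\Omega$, with $0<\mathbb E[\theta_j(n)^2]<\infty$ for each $n\in\Omega$.

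1) If the law of a column is not concentrated on a set of the form $\{a,-a\}$, then the conclusion of Theorem 1 holds.
2) Otherwise, $\xi_1=\dots=\xi_N$ almost surely for every $J$.

*Proof:* The moment assumptions make every term in (2) finite. If $u=\pm v$ almost surely, then fixing a typical value $a$ of $v$ shows that the column law is concentrated on $\{a,-a\}$. In the first case, therefore, (3) is strict with positive probability, which is all that the proof of Theorem 1 needs. In the second case, $\langle y_j,\phi_{j,n}\rangle^2=\langle y_j,a\rangle^2$ for every $n$. ∎

For example, with $\Psi=I$ and i.i.d. random $\pm1$ entries, OSGA succeeds asymptotically for every $M\ge2$, while for $M=1$ all its statistics tie. When the entries of $\Phi_j\Psi$ are i.i.d., the means of the statistics can also be obtained from the explicit calculation in [8].

## IV. CONCLUSIONS

The support recovery theorem of [3] follows from the decomposition (2), the inequality (3), and the law of large numbers. Like the theorem itself, this proof does not say how many signals are enough. Finite-sample guarantees for the same algorithm, under additional lower bounds on $M$, are given in [6, 7].

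---

¹ The zero mean of the entries is implicit in [3], and the theorem is false without it. Take $N=2$, $K=M=1$, entries $\mathcal N(\lambda,1)$, basis vectors $(1,-1)/\sqrt2$ and $(1,1)/\sqrt2$, and $\Omega=\{1\}$. Then $\xi_2/\xi_1\to(1+2\lambda^2)/3$, so OSGA fails when $|\lambda|>1$.
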